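\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{microtype,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{topsep=4pt,itemsep=2pt,parsep=1pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf 1}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}

\title{The Koml\'os Problem in $\widetilde\Theta(n^{1/3})$ Matrix--Vector Products}
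\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to polylogarithmic factors, how many matrix--vector
products are needed to solve the Koml\'os problem. Let $\mb A$ be an $m\times n$
matrix with columns in the Euclidean unit ball, accessible only through exact
products with $\mb A$ and $\mb A^\top$. We give a randomized algorithm that finds
a signing of constant discrepancy from $\tO(n^{1/3})$ products, and we prove that
every randomized algorithm needs $\Omega(n^{1/3})$, already for square matrices.
Earlier algorithms, including that of Anand and Chen \cite{AC}, read all entries,
which takes $\min\{m,n\}$ products. We also obtain the tradeoff with adaptivity.
For $1\le r\le q$, $\tO(q)$ products in $\tO(r)$ rounds give discrepancy
$O(1+r^{-1}\sqrt{n/q})$, and for square matrices the second term is optimal up to
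logarithmic factors whenever it dominates. The algorithm learns only the large
entries, controls them with the resolvent potential of \cite{AC}, and balances the
remainder without reconstructing it. The lower bound is unconditional. It uses a
matrix Student distribution, whose form is preserved by adaptive products on both
sides.
\end{abstract}

\section{Introduction}

Call $\mb A\in\R^{m\times n}$ \emph{normalized} if each column has Euclidean norm
at most one. The Koml\'os problem is to find, for a normalized matrix, a signing
$\eps\in\{-1,1\}^n$ whose discrepancy $\norm{\mb A\eps}_\infty$ is at most an
absolute constant. Guo, Fang, and Lu proved that such a signing exists
\cite{GFL1} and can be found in polynomial time \cite{GFL2}. Li \cite{Li} and
Akbas and Sra \cite{AS} improved the algorithm. Anand and Chen \cite{AC} then
brought its cost down to that of reading the input and performing
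polylogarithmically many matrix multiplications.

Two features of the last algorithm suggest a further question. It makes only
polylogarithmically many spectral computations, and its potential is defined by a
linear system. Iterative methods solve linear systems without access to entries,
by multiplying the matrix with a small number of vectors. Can a signing be found
in the same way, and how many products does it take? One product verifies a
signing, while $\min\{m,n\}$ products reveal the whole matrix. We show that for
square matrices the answer is about $n^{1/3}$.

\subsection{Main Results}

A \emph{product} returns $\mb Av$ or $\mb A^\top u$ for a real vector chosen by
the algorithm. Products are grouped into \emph{rounds}, and the vectors in a round
may depend on the answers from earlier rounds. There is no other access to
$\mb A$. We put $L=\lceil\log_2(2n)\rceil$, and $\tO$ hides fixed powers of $L$
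with no dependence on $m$.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and a randomized algorithm with the following
property. Given integers $1\le r\le q$ and product access to a normalized
$\mb A\in\R^{m\times n}$, it uses $\tO(q)$ products in $\tO(r)$ rounds and, with
probability at least $1-1/n$, returns a signing with
\[
 \norm{\mb A\eps}_\infty\le C\Bigl(1+\frac1r\sqrt{\frac nq}\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\le r\le q$ be integers, and let $m\ge101r(q+100L)$. For every randomized
algorithm that uses at most $q$ products in at most $r$ rounds, there is a
normalized $\mb A\in\R^{m\times n}$ on which, with probability at least $0.99$,
the returned signing satisfies
\[
 \norm{\mb A\eps}_\infty\ge\frac1{250\,r}\sqrt{\frac n{q+100L}}.
\]
\end{theorem}

Whenever the last expression is at least one, Theorem~\ref{thm:lower} allows
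$m=n$. Taking $r=q$ shows that, for every fixed discrepancy bound of at least
$2C$, the product complexity on square matrices is $\Omega(n^{1/3})$ and
$\tO(n^{1/3})$. With $r\le n^{1/3}$ rounds it becomes $n/r^2$, up to
polylogarithmic factors in both resources.

\begin{remark}
Products are exact. For $q\le n$, the rest of the algorithm takes polynomially
many real arithmetic operations, comparisons, square roots, and Gaussian samples.
We make no claim about bit complexity. The constant $C$ and the hidden powers of
$L$ are large, and we have not optimized them.
\end{remark}

\subsection{Proof Overview}

Spectral signing builds its potential from the entrywise squares of the matrix,
and products do not reveal these. We therefore use a small sketch to write
$\mb A=\mb S+\mb B$, where $\mb S$ is known and every entry of the hidden matrix
$\mb B$ has magnitude at most an inverse polylogarithm $\eta$. One random walk
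balances both matrices.

For $\mb S$ we use the resolvent potential of \cite{AC}. It tolerates steps in
which every coordinate moves by an inverse polylogarithm, so the walk finishes in
a polylogarithmic number $T$ of Gaussian steps. The number $T$ does not depend on
$\eta$, and we take $\eta$ much smaller than $1/T$. Each column then has only a tiny
part of its mass in any one hidden row. If these rows move in a weakly correlated
way, the weight they place on the column grows by less than $1/T$ per step. The
algorithm never has to compute this weight.

Ridge regression supplies weakly correlated steps, with covariance of the form
$(\mb I+\mb C^\top\mb C)^{-1}$ where $\norm{\mb C}_F^2=\tO(n)$. A sketch with $q$
columns preconditions this matrix to condition number $\tO(1+n/q)$. A sample then
costs $\tO(1+\sqrt{n/q})$ sequential products, and the two costs balance at
$q=n^{1/3}$.

For the lower bound, we draw $\mb A$ with density proportional to a negative power
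of $\det(\mb I+\mb A^\top\mb A)$. The kernel may have dimension $n-o(n)$, yet no
vector close to it can be found. We orthogonalize successive rounds in the inner
product given by $\mb I+\mb A^\top\mb A$. The Schur complement that governs this
orthogonalization is also the scale of the unexplored block in the posterior
distribution. As a result, every new direction is stretched by $\mb A$ at least a
constant times as much as a random vector, however it was chosen. Combining $r$
rounds gains only a factor $O(\sqrt r)$.

\subsection{Related Work}

Our barriers, Gram matrix, and deposits adapt those of \cite{GFL2,Li}; see also
Bansal's exposition \cite{Ban}. The resolvent potential, the treatment of heavy
rows, the epochs, and the retirement of small rows come from \cite{AC}. We prove
the variants we need. Controlling column weights through weakly correlated rows is
the affine spectral independence method of Bansal and Jiang \cite{BJ}, and
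covariances dominated by their diagonals go back to Bansal and Garg \cite{BG}.
Both papers obtain their covariances from semidefinite programs in the entries.
Aden-Ali \cite{Ade} attains Banaszczyk's bound in linear time, again by reading the
columns. We know of no earlier bounds for the Koml\'os problem in the product
model.

Sun, Woodruff, Yang, and Zhang \cite{SWYZ} study this model for many other
problems. Cube roots arise in it for linear systems with bounded trace \cite{SW},
low-rank approximation \cite{BCW}, and matrix games \cite{KS,KOS}. Our
preconditioner is the randomized Nystr\"om preconditioner \cite{HMT,FTU}.
Braverman, Hazan, Simchowitz, and Woodworth \cite{BHSW} proved lower bounds for
regression from the fact that a Wishart matrix keeps its form under queries. We
use the same principle with Dickey's matrix Student distribution \cite{Dic}. Their
argument hides the least eigenvalue, whereas ours must hide every vector of a very
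large kernel.

\subsection{Notation}

Matrices are bold, $\preceq$ is the Loewner order, and $\circ$ is the entrywise
product. Unmarked norms are Euclidean or operator norms. We write
$\E[Z;\mathcal E]$ for the expectation of $Z$ times the indicator of $\mathcal E$.
\emph{With high probability} means with failure probability at most $n^{-10}$,
conditionally on the past. In the upper bound we assume that $n$ exceeds an
absolute constant, since otherwise we can read all columns and apply \cite{GFL2}.

Let $\mb G$ be an $a\times b$ matrix of independent standard Gaussians, let $\mb C$
be fixed, and let $t\ge0$. Each of
\begin{equation}\label{eq:gauss}
\begin{gathered}
 \norm{\mb G}\le\sqrt a+\sqrt b+t,\qquad
 \min_{\norm u=1}\norm{\mb Gu}\ge\sqrt a-\sqrt b-t,\\
 \norm{\mb C\mb G}\le\norm{\mb C}_F+(\sqrt b+t)\norm{\mb C}
\end{gathered}
\end{equation}
fails with probability at most $e^{-t^2/2}$; see \cite[Theorem II.13]{DS} and
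\cite[Section 10]{HMT}. In particular, $O(L)$ samples of a centered Gaussian
determine its variance within a factor $1.1$ with high probability. Also, a
polynomial of degree at most two in jointly Gaussian variables differs from its
mean by more than $t$ standard deviations with probability at most $2e^{-ct}$, for
an absolute $c>0$ \cite[Theorem 6.7]{Jan}.

\section{The matrix-free signing algorithm}\label{sec:alg}

We first obtain constant discrepancy for normalized matrices that satisfy
\begin{equation}\label{eq:frob}
 \norm{\mb A}_F^2\le qr^2 .
\end{equation}
Theorem~\ref{thm:upper} will follow by scaling. Fix the constants $\beta=700$,
$K=10^5$, $\theta=10^{-4}$, and $H=\beta+\ln(16K)$, and set
\begin{equation}\label{eq:params}
\begin{gathered}
 P=60L^2,\qquad \Theta=KPL^4,\qquad \kappa=2Ke^\beta\Theta L^4,\qquad
 \alpha=\frac1{4\kappa},\\
 \tau=\frac\alpha L,\qquad T=\lceil120L^2\tau^{-2}\rceil,\qquad
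 \eta=\frac{c_\eta}{TL^3},
\end{gathered}
\end{equation}
where $c_\eta>0$ is a sufficiently small absolute constant. These parameters and
their inverses are all $\tO(1)$.

\subsection{A known part and a hidden part}

\begin{lemma}[Splitting]\label{lem:split}
Using $\tO(1)$ products, one can do the following with high probability: discard
rows of $\ell_1$ norm at most one so that at most $4n^3$ rows remain, and compute a
matrix $\mb S$ on the remaining rows such that $\mb B=\mb A-\mb S$ satisfies
$|B_{ij}|\le\eta$ and $S_{ij}^2+B_{ij}^2\le A_{ij}^2$.
\end{lemma}

\begin{proof}
Take an $n\times k$ Gaussian matrix $\mb G$ with $k=O(L)$, and keep the rows in
which $\mb A\mb G/\sqrt k$ has squared norm at least $1/(2n)$. At most $n^2$ rows
of $\mb A$ have squared norm at least $1/n$, and with high probability all of them
are kept. The others have $\ell_1$ norm at most one. Also,
$\norm{\mb A\mb G}_F^2/k\le n\norm{\mb G}_F^2/k\le2n^2$ with high probability, so
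at most $4n^3$ rows are kept.

Now take a fresh Gaussian matrix $\mb G$ with one row for each kept row and
$k=O(L\eta^{-2})$ columns. Compute $\widehat{\mb A}=\mb G\mb G^\top\mb A/k$. Its
$(i,j)$ entry averages $k$ independent variables of mean $A_{ij}$, each a product
of two centered Gaussians of variance at most one. By Bernstein's inequality, all
entries have error at most $\eta/2$ with high probability. Set
$S_{ij}=\operatorname{sign}(\widehat A_{ij})\max\{|\widehat A_{ij}|-\eta/2,0\}$.
This number lies between $0$ and $A_{ij}$ and within $\eta$ of $A_{ij}$.
\end{proof}

A product with $\mb B$ costs one product with $\mb A$. From now on, $a_i$ ranges
over the \emph{known} rows, those of $\mb S$, and the \emph{hidden} rows, those of
$\mb B$. We balance them as separate rows, and $\sum_ia_{ij}^2\le1$ for each $j$.

\subsection{Levels and weights}

The walk starts at $x=0$ and stays in $(-1,1)^n$. Only coordinates in the
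\emph{active set} $V=\{j:1-x_j^2>1/n\}$ move, and we write $s=|V|$.

Let $\rho_\ell=2^{-\ell}/\theta$, and let $\ell_*$ be the least integer with
$\rho_{\ell_*}\le L^{-2}$. Row $i$ has a \emph{level} $\ell_i\le\ell_*$, initially
zero. Its \emph{live part} $b_i\in\R^V$ retains the entries with $j\in V$ and
$|a_{ij}|\le2^{-\ell_i}$ and is zero elsewhere. Since $\eta\le2^{-\ell_*}$, the
live part of a hidden row is its restriction to $V$.

Before each step we obtain numbers $\mu_i\in[\norm{b_i}^2,2\norm{b_i}^2]$. For
known rows we compute them exactly. For hidden rows, $O(L)$ products with fresh
Gaussian vectors supported on $V$ suffice with high probability. While
$\ell_i<\ell_*$ and $\mu_i\le\rho_{\ell_i}^2/4$, we raise $\ell_i$ by one and, for
a known row, recompute $b_i$ and $\mu_i$. Afterwards,
\begin{equation}\label{eq:levels}
 \norm{b_i}\le\rho_{\ell_i}\ \text{ if }\ell_i\ge1,\qquad
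 \norm{b_i}^2>\rho_{\ell_i}^2/8\ \text{ if }\ell_i<\ell_*.
\end{equation}
Rows are \emph{large} at level zero, \emph{retired} at level $\ell_*$, and
\emph{medium} otherwise. For medium rows put $z_i=b_i\circ b_i/\rho_{\ell_i}^2$, so
that
\begin{equation}\label{eq:z}
 \tfrac18\le\ones^\top z_i\le1,\qquad 0\le z_{ij}\le\theta^2,\qquad
 \sum_{i\text{ medium}}z_{ij}\le L^4 .
\end{equation}

The \emph{displacement} $y_i$ of a medium row is reset to zero whenever its level
changes. A step $\Delta$ adds $b_i^\top\Delta/\rho_{\ell_i}$ to it. Once
$|y_i|\ge H+3\ell_i$, the row is \emph{stopped} for the rest of that level. The
other medium rows are \emph{running}. Large and stopped rows are called
\emph{held}. A stopped row has weight $w_i=K$. A running row has weight
$w_i=w_{i,+}+w_{i,-}$, where
\begin{equation}\label{eq:weight}
 w_{i\sigma}=K\exp\Bigl(\sigma y_i-H-3\ell_i+\beta\sum_{j\in V}z_{ij}(1-x_j^2)\Bigr)
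 \le Ke^\beta .
\end{equation}
The known weights enter a matrix on $V$, and the hidden weights enter one number
for each $j\in V$:
\begin{align*}
 \mb M&=\sum_{i\text{ known, medium}}w_iz_iz_i^\top
        +\sum_{i\text{ known}}2^{-\ell_i-3}\diag(a_{ij}^2:j\in V),\\
 W_j&=\sum_{i\text{ hidden, medium}}w_iz_{ij}
        +\sum_{i\text{ hidden}}2^{-\ell_i-3}a_{ij}^2 .
\end{align*}
The second sums are \emph{deposits} that pay for later levels. They are at most
$\mb I/8$ and $1/8$, respectively. The numbers $W_j$ appear only in the analysis.

The current \emph{epoch} is $k=\lfloor\log_2(n/s)\rfloor\in\{0,\dots,L-1\}$, and we
set $\lambda=1+k/L<2$. When $\mb M\prec\lambda\mb I$, define
\begin{equation}\label{eq:F}
 \mb R=(\lambda\mb I-\mb M)^{-1},\quad v=\mb R\ones,\quad
 F=\ones^\top v=\max_u\bigl\{2\,\ones^\top u-u^\top(\lambda\mb I-\mb M)u\bigr\}.
\end{equation}
The matrix $\mb M$ is PSD and entrywise nonnegative, so the Neumann series shows
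that $v$ has positive entries. A state is \emph{admissible} if
$\mb M\prec\lambda\mb I$, $F\le Ps$, and $W_j\le1$ for all $j\in V$.

An \emph{update} marks newly stopped rows, removes inactive coordinates from $V$,
and raises levels.

\begin{lemma}[Updates]\label{lem:update}
An update with correct estimates $\mu_i$ increases no $W_j$. It replaces $\mb M$ by
a matrix that is at most the corresponding principal submatrix of $\mb M$ in the
Loewner order. At fixed $\lambda$, it therefore preserves $\mb M\prec\lambda\mb I$
and does not increase $F$.
\end{lemma}

\begin{proof}
A row about to be stopped has weight at least $K$. Removing a coordinate restricts
each $z_i$ and can only lower \eqref{eq:weight}. When a row enters level $\ell$, its
old term disappears and its deposit coefficient drops by $2^{-\ell-3}$. If the new
level is medium, then $y_i=0$, and $e^3>8$ gives
\[
 w_iz_{ij}\le2Ke^{\beta-H-3\ell}\,4^\ell a_{ij}^2\le2^{-\ell-3}a_{ij}^2 .
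\]
Since $\ones^\top z_i\le1$, we also have $z_iz_i^\top\preceq\diag(z_i)$. Thus the
deposit covers the new term in both $W_j$ and $\mb M$. The claim about $F$ follows
from the maximum in \eqref{eq:F}.
\end{proof}

\subsection{A direction for each step}

A step has the form $\Delta=\tau\mb Dh$, where $\mb D=\diag(1-x_j^2:j\in V)$ and $h$
is Gaussian. It multiplies the weight $w_{i\sigma}$ of a running row by
$\exp(\xi_{i\sigma}-\beta\zeta_i)$, where
\begin{equation}\label{eq:xi}
 \xi_{i\sigma}=g_{i\sigma}^\top\Delta,\qquad
 g_{i\sigma}=\frac{\sigma b_i}{\rho_{\ell_i}}-2\beta z_i\circ x,\qquad
 \zeta_i=\sum_jz_{ij}\Delta_j^2 .
\end{equation}
As $2\beta\theta\le1$, we have $g_{i\sigma,j}^2\le4z_{ij}$ and
$\norm{g_{i\sigma}}\le2$.

The \emph{load} of a known running row is $t_i=z_i^\top v$. The row is \emph{heavy}
if $t_i>\Theta$ and \emph{light} otherwise. Let $\bm\Gamma$ have columns
$\sqrt{w_{i\sigma}}\,z_i$, indexed by light rows and signs, and put
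$\mb Q=\bm\Gamma^\top\mb R\bm\Gamma$. Choose a subspace $N$ of maximum dimension on
which the quadratic form of $\mb Q-\mb I$ is nonpositive. Symmetric elimination
finds one. Let $E$ be the space of all $h\in\R^V$ whose step satisfies
\begin{equation}\label{eq:E}
\begin{gathered}
 b_i^\top\Delta=0\ \text{ for known held }i,\qquad
 \xi_{i,+}=\xi_{i,-}=0\ \text{ for heavy }i,\\
 \bigl(\sqrt{w_{i\sigma}}\,t_i\,\xi_{i\sigma}\bigr)_{i\text{ light},\,\sigma}\in N.
\end{gathered}
\end{equation}
Computing $E$ requires no products. Let $J$ be the set of hidden held rows.

\begin{lemma}[Few constraints]\label{lem:count}
At an admissible state satisfying \eqref{eq:levels}, $\codim E+|J|\le s/200$.
\end{lemma}

\begin{proof}
Since $\sum_i\norm{b_i}^2\le s$, at most $8\theta^2s$ rows are large. By
\eqref{eq:z}, a stopped known row contributes at least $K/64$ to
$\ones^\top\mb M\ones\le2s$, and a stopped hidden row contributes at least $K/8$ to
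$\sum_jW_j\le s$. Hence at most $136s/K$ rows are stopped. The loads sum to at most
$L^4F\le L^4Ps$, so at most $s/K$ rows are heavy.

The first sum in $\mb M$ has trace
\[
 \sum_iw_i\norm{z_i}^2\le8\theta^2\sum_iw_i(\ones^\top z_i)^2\le16\theta^2s .
\]
The deposit is at most $\mb I/8$, so $\mb M$ has at most $43\theta^2s$ eigenvalues
above $1/2$. The nonzero eigenvalues of $\mb Q$ are those of
$\mb R^{1/2}\bm\Gamma\bm\Gamma^\top\mb R^{1/2}\preceq\mb R^{1/2}\mb M\mb R^{1/2}$,
and $\mu/(\lambda-\mu)\le1$ for $0\le\mu\le1/2$. Thus $\codim N\le43\theta^2s$. The
total is at most $(51\theta^2+138/K)s\le s/200$.
\end{proof}

The next proposition, proved in Section~\ref{sec:sampler}, supplies the direction.
We apply it to $\mb B'=\mb B_{:,V}\mb D$.

\begin{proposition}[Directions from products]\label{prop:dir}
Let $\mb B'$ be a normalized matrix with $s\le n$ columns and
$\norm{\mb B'}_F^2\le qr^2$. Let $J$ be a set of its rows and $E\subseteq\R^s$ a
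given subspace, with $\codim E+|J|\le s/200$. Using $\tO(q)$ products in $\tO(r)$
rounds, one can run a randomized preparation and then draw $h\in E$. Conditionally
on the preparation, $h$ is centered Gaussian. With high probability the
preparation succeeds, meaning that the covariance $\bm\Sigma$ of $h$ satisfies
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bm\Sigma\preceq\mb I$ and $\tr\bm\Sigma\ge s/10$;
\item $\bm\Sigma\preceq24\diag(\Sigma_{11},\dots,\Sigma_{ss})+(2/T)\mb I$;
\item $\mb B'\bm\Sigma\mb B'^\top\preceq K\mb I$, and
      $\E(\mb B'h)_i^2\le1/T$ for every $i\in J$.
\end{enumerate}
\end{proposition}

\subsection{Matrix-free spectral signing}

Algorithm~\ref{alg:trial} describes one trial. If $\mb M\not\prec\lambda\mb I$ or
$x$ leaves the open cube, the trial returns an arbitrary signing. Its bounds on
products and rounds hold whether or not the estimates succeed.

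\begin{algorithm}[htbp]
\caption{One trial of matrix-free signing}\label{alg:trial}
\small
\begin{algorithmic}[1]
\Require Product access to a normalized $\mb A$ satisfying \eqref{eq:frob}.
\State Split $\mb A$ by Lemma~\ref{lem:split}. Set $x=0$ and all levels to zero,
       and perform an update.
\For{at most $T$ steps, while $V\ne\emptyset$}
  \State Compute $\mb M$, $v$, and the subspace $E$ of \eqref{eq:E} from the known rows.
  \State Draw $h$ by Proposition~\ref{prop:dir}, and set $\Delta=\tau\mb Dh$ and
         $x\gets x+\Delta$.
  \State Compute $\mb B\Delta$ with one product, advance all displacements, and
         perform an update.
\EndFor
\State \Return a nearest signing to $x$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the walk}\label{sec:walk}

\subsection{One step}

Call a step \emph{short} if $\tau\norm h_\infty\le\alpha$ and
$|\xi_{i\sigma}|\le\alpha$ for all running rows and both signs. This event is
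invariant under $h\mapsto-h$. It holds with high probability when
$\bm\Sigma\preceq\mb I$, because it concerns $O(n^3)$ centered Gaussians of standard
deviation at most $2\tau=2\alpha/L$. We measure progress by
\[
 \Phi=\sum_{j\in V}\ln\bigl(2n(1-x_j^2)\bigr),\qquad s\ln2\le\Phi\le sL .
\]

\begin{proposition}[One-step guarantees]\label{prop:step}
Condition on an admissible state satisfying \eqref{eq:levels} and on a successful
preparation. Let $\mb M^+$, $F^+$, and $W_j^+$ be the values after the step and
before the update, with $\lambda$ unchanged. Let $\Phi^+$ be the value on the new
active set.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A short step gives $\mb M^+\prec\lambda\mb I$, and
      $\E[F^+;\text{short}]\le(1+1/T)F$.
\item With high probability, $W_j^+\le W_j+1/(2T)$ for all $j\in V$.
\item A short step stays in the open cube, and
      $\E[\Phi^+;\text{short}]\le(1-\tau^2/(40L))\Phi$.
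\end{enumerate}
\end{proposition}

\noindent\emph{Proof idea.}
By property (b), the decrease $\beta\zeta_i$ outweighs the second-order effect of
$\xi_{i\sigma}$ in expectation. For known rows, the last constraint in
\eqref{eq:E} keeps the curvature of the resolvent at the same order. For hidden
rows, property (c) and the bound $\eta$ make the change in $W_j$ concentrate.
Appendix~\ref{app:step} contains the full proof.

\subsection{Termination and final discrepancy}

\begin{proposition}[Trial guarantee]\label{prop:trial}
There is an absolute $C_0$ such that Algorithm~\ref{alg:trial} returns a signing
with $\norm{\mb A\eps}_\infty\le C_0$ with probability at least $3/4$.
\end{proposition}

\begin{proof}
In the analysis, end the trial as soon as the splitting, an estimate, or a
preparation fails, a step is not short, or the event in
Proposition~\ref{prop:step}(ii) fails. After such a failure set $F=\Phi=0$. Also end
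the trial at the first inadmissible state, and set $\Phi=0$ from then on.
Lemma~\ref{lem:count} verifies the hypothesis of Proposition~\ref{prop:dir} at
every step taken, so failures of the first kind have total probability $o(1)$.

\emph{Admissibility.}
Initially $\mb M\preceq\mb I/8$ and $W_j\le1/8$. By Lemma~\ref{lem:update} and
Proposition~\ref{prop:step}, the bounds $\mb M\prec\lambda\mb I$ and $W_j\le5/8$
persist. Only the bound on $F$ can fail. At the first state of epoch $k$ we have
$\mb M\prec(\lambda-1/L)\mb I$, and hence $F\le Ls\le Ln2^{-k}$. Within the epoch,
$F$ discounted by $1+1/T$ per step is a nonnegative supermartingale, if we set it to
zero when the epoch ends. Since $s>n2^{-k-1}$, the maximal inequality bounds the
probability of $F>Ps$ in this epoch by $2eL/P$. Summing over the $L$ epochs gives at
most $1/10$.

\emph{Termination.}
After $T$ steps, $\E\Phi\le nL\exp(-\tau^2T/(40L))\le nLe^{-3L}$. Thus the
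probability that the trial survives with $V\ne\emptyset$ is $o(1)$. If
$V=\emptyset$, rounding moves each coordinate by at most $1/n$ and each row value by
at most one.

\emph{Discrepancy.}
Fix a known or hidden row. We divide $a_i^\top x$ into three parts.

First, consider the active entries that leave the live part when the row enters
level $\ell$. They exceed $2^{-\ell}$ in magnitude and have total squared mass at
most $\rho_\ell^2$, so their $\ell_1$ norm is at most $\rho_\ell/\theta$. All later
motion of these coordinates contributes at most $2\rho_\ell/\theta$.

Second, a short step changes $y_i$ by $(\xi_{i,+}-\xi_{i,-})/2$, which has magnitude
at most one. The sum of $b_i^\top\Delta$ over the steps in which the row is running
at level $\ell$ is therefore at most $\rho_\ell(H+3\ell+1)$ in magnitude.

Third, when the row is held or retired, $b_i^\top\Delta$ is conditionally a centered
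Gaussian. It vanishes for known held rows. Its variance is at most $\tau^2/T$ for
hidden held rows, by (c), and at most $\tau^2L^{-4}$ for retired rows, by (a). The
variances sum to at most $T\tau^2L^{-4}\le121L^{-2}$. By the exponential
supermartingale bound, the sum of these increments exceeds one in magnitude with
probability at most $2e^{-L^2/242}$. A union bound over $8n^3$ rows costs $o(1)$.

Every row of $\mb S$ and of $\mb B$ thus ends with discrepancy at most
$2+\sum_{\ell\ge1}\rho_\ell(H+3\ell+1+2/\theta)$. Take $C_0$ to be twice this
constant. Discarded rows have discrepancy at most one.
\end{proof}

\section{Gaussian sampling and the number of products}\label{sec:sampler}

We first sample with a ridge covariance. The polynomial below is fixed before the
sample is drawn, so the output is exactly Gaussian.

\begin{lemma}[Ridge sampling]\label{lem:ridge}
Let $\mb C$ have $s$ columns and $\norm{\mb C}_F\le f$, where $f$ is given, and put
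$\mb H=\mb I+\mb C^\top\mb C$. Let $k$ be a positive multiple of four. After a
preparation with at most $2k$ products in two rounds, one can draw independent
samples from a Gaussian $N(0,\mb X)$ using $O(1+f/\sqrt k)$ products each. With
probability at least $1-2e^{-k/32}$ over the preparation,
$\frac12\mb H^{-1}\preceq\mb X\preceq\mb H^{-1}$.
\end{lemma}

\begin{proof}
Compute $\mb C\mb G$ for an $s\times k$ Gaussian matrix $\mb G$, and let $\bm\Pi$
project onto its range. A second round gives $\bm\Pi\mb C$, and hence
$\mb P=\mb I+\mb C^\top\bm\Pi\mb C$.

Write $\mb C=\mb C_1+\mb C_2$, where $\mb C_1$ keeps the largest $k/4$ singular
values, or all of them if there are fewer. Then $\norm{\mb C_2}\le2f/\sqrt k$. By
\eqref{eq:gauss}, with the stated probability, $\norm{\mb C_2\mb G}\le5f$ and
$\norm{\mb G^\top y}\ge\sqrt k\norm y/4$ throughout the row space of $\mb C_1$. A
unit vector $u\in\ker\bm\Pi$ satisfies
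$\mb G^\top\mb C_1^\top u=-\mb G^\top\mb C_2^\top u$, so
$\norm{\mb C_1^\top u}\le20f/\sqrt k$. It follows that
$\norm{(\mb I-\bm\Pi)\mb C}\le22f/\sqrt k$, and therefore
\[
 \mb P\preceq\mb H\preceq\chi\mb P,\qquad\chi=1+484f^2/k .
\]
Chebyshev approximation gives a polynomial $p$ of degree $O(\sqrt\chi)$ with
$3/4\le\mu p(\mu)\le1$ on $[1,\chi]$. For fresh standard Gaussian vectors $g,g'$,
return $p(\mb P^{-1}\mb H)\mb P^{-1}(g+\mb C^\top g')$. This takes $O(\sqrt\chi)$
products. With $\mb Y=\mb P^{-1/2}\mb H\mb P^{-1/2}$, we have
\[
 \mb X=\mb P^{-1/2}\,\mb Yp(\mb Y)^2\,\mb P^{-1/2},\qquad
 \mb H^{-1}=\mb P^{-1/2}\,\mb Y^{-1}\,\mb P^{-1/2},
\]
so $\frac9{16}\mb H^{-1}\preceq\mb X\preceq\mb H^{-1}$.
\end{proof}

A ridge covariance need not be dominated by its diagonal. We correct this by
slowing the coordinates that can barely move and averaging the resulting
covariances. The idea resembles the leverage-reducing reweighting of \cite{CLM}.

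\begin{proof}[Proof of Proposition~\ref{prop:dir}]
Let $\mb C_0$ stack the two matrices $\sqrt T\,\mb B'_{J,:}$ and $K^{-1/2}\mb B'$.
For a vector of speeds $\omega\in(0,1]^s$, put $\bm\Omega=\diag(\omega)$, let
$\bm\Pi$ project onto $\bm\Omega^{-1/2}E$, and set
$\mb C=\mb C_0\bm\Omega^{1/2}\bm\Pi$. Apply Lemma~\ref{lem:ridge} with
$f^2=(T+1)qr^2$ and with $k$ a large constant multiple of $q+L$. Multiplying its
samples by $\bm\Omega^{1/2}\bm\Pi$ gives Gaussian vectors in $E$, at a cost of
$\tO(r)$ products each. Their covariance $\bm\Sigma_\omega$ satisfies
\begin{equation}\label{eq:omega}
 \tfrac12\bm\Omega^{1/2}\mb Y\bm\Omega^{1/2}\preceq\bm\Sigma_\omega\preceq\bm\Omega,
 \qquad \mb C_0\bm\Sigma_\omega\mb C_0^\top=\mb C\mb X\mb C^\top\preceq\mb I,
\end{equation}
where now $\mb Y=\bm\Pi(\mb I+\mb C^\top\mb C)^{-1}\bm\Pi\preceq\mb I$.

The matrix $\mb C^\top\mb C$ is the sum of a PSD matrix of rank at most $|J|$ and a
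PSD matrix of trace at most $s/K$. Summing over its eigenvalues $\mu$, Weyl's
inequalities give
\[
 \tr(\mb I-\mb Y)=\codim E+\sum_\mu\frac\mu{1+\mu}
 \le\codim E+|J|+\frac sK\le\frac s{100}.
\]
Thus all but $s/50$ coordinates have $Y_{jj}\ge1/2$, and these have
$(\bm\Sigma_\omega)_{jj}\ge\omega_j/4$. From $O(L)$ samples we can, with high
probability, label each coordinate \emph{free} or \emph{blocked} so that free
coordinates have $(\bm\Sigma_\omega)_{jj}\ge\omega_j/8$ and at most $s/50$
coordinates are blocked.

Start from $\omega=\ones$ and repeat this procedure $T$ times. After each iteration,
halve the speed of every blocked coordinate, and double the speed of every free
coordinate whose speed is below one. This completes the preparation. Let $\omega^t$
be the speeds in iteration $t$. Draw one fresh sample from each of the $T$
distributions, and let $h$ be their sum divided by $\sqrt T$. Then
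$\bm\Sigma=T^{-1}\sum_t\bm\Sigma_{\omega^t}$, and \eqref{eq:omega} gives
$\bm\Sigma\preceq\mb I$ and (c).

The total decrease of a speed exceeds its total increase by at most one. For each
$j$ we therefore have
$\frac12\sum_{t\text{ blocked}}\omega^t_j\le1+\sum_{t\text{ free}}\omega_j^t$, and so
\[
 \sum_t\omega_j^t\le2+3\sum_{t\text{ free}}\omega_j^t\le2+24T\,\Sigma_{jj}.
\]
Together with $\bm\Sigma\preceq T^{-1}\sum_t\diag(\omega^t)$, this proves (b). Each
doubling undoes an earlier halving. Hence at least $Ts(1-2/50)$ pairs $(j,t)$ are
free with $\omega_j^t=1$, which gives $\tr\bm\Sigma\ge0.96s/8\ge s/10$.

The $T$ preparations use $\tO(q)$ products in $\tO(1)$ rounds. The $O(TL)$ samples
use $\tO(r)$ products, and $r\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d=\max\{1,r^{-1}\sqrt{n/q}\}$. The matrix $\mb A/d$ is normalized and satisfies
\eqref{eq:frob}. A trial on it invokes Proposition~\ref{prop:dir} at most $T$ times
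and makes $\tO(1)$ other products. Run $L$ independent trials, evaluate each signing
with one product, and return the best. By Proposition~\ref{prop:trial}, its
discrepancy exceeds $C_0d$ with probability at most $4^{-L}\le1/n$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

Symbols in this section are independent of those in
Sections~\ref{sec:alg}--\ref{sec:sampler}. For positive integers $m,n,\nu$, the
matrix Student law $\mathsf T(m,n,\nu)$ on $\R^{m\times n}$ has density proportional
to
\begin{equation}\label{eq:student}
 \det(\mb I+\mb A^\top\mb A)^{-(m+n+\nu-1)/2}.
\end{equation}
We recall its marginals \cite{Dic}, with a short proof.

\begin{lemma}\label{lem:student}
Let $\mb A\sim\mathsf T(m,n,\nu)$, and let $\mb O$ be a fixed $n\times b$ matrix
with orthonormal columns. Then $\mb A\mb O$ has the law of
$\mb G(\mb H^\top\mb H)^{-1/2}$, where $\mb G$ and $\mb H$ are independent standard
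Gaussian matrices of sizes $m\times b$ and $(b+\nu-1)\times b$.
\end{lemma}

\begin{proof}
The Wishart matrix $\mb W=\mb H^\top\mb H$ has density proportional to
$(\det\mb W)^{(\nu-2)/2}e^{-\tr\mb W/2}$. Hence $\mb Y=\mb G\mb W^{-1/2}$ has density
proportional to
\[
 \int_{\mb W\succ0}(\det\mb W)^{(m+\nu-2)/2}
   e^{-\tr(\mb W(\mb I+\mb Y^\top\mb Y))/2}\,d\mb W
 \ \propto\ \det(\mb I+\mb Y^\top\mb Y)^{-(m+b+\nu-1)/2},
\]
so $\mb Y\sim\mathsf T(m,b,\nu)$. This representation shows that deleting rows of a
Student matrix leaves a Student matrix with the same $\nu$. The density
\eqref{eq:student} is unchanged by transposition and by orthogonal changes of basis.
Therefore $\mb A\mb O\sim\mathsf T(m,b,\nu)$ as well.
\end{proof}

\begin{proposition}[The kernel stays hidden]\label{prop:kernel}
Let $1\le r\le q<\nu$ and $m=101r\nu$, and draw $\mb A\sim\mathsf T(m,n,\nu)$. If an
algorithm makes at most $q$ products in at most $r$ rounds and returns $x\in\R^n$,
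then $\norm{\mb Ax}\ge\norm x$ with probability at least $1-2\nu e^{-\nu/2}$.
\end{proposition}

\begin{proof}
Fix the algorithm's random choices, and treat $\mb Ax$ as a product in an extra
round $r+1$. Let $\mathcal V_t\subseteq\R^n$ be the span of the vectors multiplied
by $\mb A$ in the first $t$ rounds. Let $\mathcal U_t\subseteq\R^m$ be the span of
$\mb A\mathcal V_t$ and the vectors multiplied by $\mb A^\top$ in those rounds. In
round $t$, expose first $\mb A$ on $\mathcal V_t$ and then $\mb A^\top$ on
$\mathcal U_t$. This history determines everything the algorithm has seen. Both
spaces have dimension at most $q+1\le\nu$.

\emph{The posterior.}
Fix the history before round $t$, and write $\mathcal V=\mathcal V_{t-1}$ and
$\mathcal U=\mathcal U_{t-1}$. Each exposure is a linear measurement determined by
the earlier ones. By induction and Fubini's theorem, the conditional density of
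$\mb A$ is proportional to \eqref{eq:student} on the affine space of consistent
matrices. This space is parametrized by the unexposed block
$\mb X:\mathcal V^\perp\to\mathcal U^\perp$.

Let $\bm\Pi$ project onto $\mathcal U$. The history determines
$\mb J=\mb I+\mb A^\top\bm\Pi\mb A$. Since $\mb A\mathcal V\subseteq\mathcal U$, we
have
\begin{equation}\label{eq:block}
 \mb I+\mb A^\top\mb A=\mb J+\begin{pmatrix}0&0\\0&\mb X^\top\mb X\end{pmatrix}
 \quad\text{on }\mathcal V\oplus\mathcal V^\perp .
\end{equation}
Let $\bm\Omega$ be the Schur complement of $\mb J$ on $\mathcal V^\perp$, so that
\begin{equation}\label{eq:schur}
 v^\top\bm\Omega v=\min_{y\in\mathcal V}\,(v+y)^\top\mb J(v+y)
 \qquad(v\in\mathcal V^\perp).
\end{equation}
The determinant of \eqref{eq:block} is a known multiple of
$\det(\bm\Omega+\mb X^\top\mb X)$. Comparing exponents in \eqref{eq:student} shows
that, conditionally on the history,
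\[
 \mb Y=\mb X\bm\Omega^{-1/2}\sim
 \mathsf T\bigl(m-\dim\mathcal U,\ n-\dim\mathcal V,\
                 \nu+\dim\mathcal U+\dim\mathcal V\bigr).
\]

\emph{One round.}
The history also determines $\bm\Omega^{1/2}(\mathcal V_t\cap\mathcal V^\perp)$, a
subspace of some dimension $b\le\nu$. If $b=0$, the inequalities below are trivial.
Otherwise apply Lemma~\ref{lem:student} to the restriction of $\mb Y$ to this
subspace. The matrix $\mb G$ has at least $100r\nu$ rows, and $\mb H$ has at most
$4\nu$ rows. By \eqref{eq:gauss}, except with probability $2e^{-\nu/2}$, we have
$\sigma_{\min}(\mb G)\ge8\sqrt{r\nu}$ and $\norm{\mb H}\le4\sqrt\nu$. In that case
\begin{equation}\label{eq:stretch}
 \norm{\mb Xv}^2\ge4r\,v^\top\bm\Omega v
 \qquad\text{for all }v\in\mathcal V_t\cap\mathcal V^\perp .
\end{equation}
Define $\norm u_*^2=\norm u^2+\norm{\mb Au}^2$, and let $\mathcal N_t$ be the
orthogonal complement of $\mathcal V_{t-1}$ in $\mathcal V_t$ for this norm. Write
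$u\in\mathcal N_t$ as $v+y$ with $v\in\mathcal V_t\cap\mathcal V^\perp$ and
$y\in\mathcal V$. Then $y$ minimizes
$\norm{v+y}_*^2=(v+y)^\top\mb J(v+y)+\norm{\mb Xv}^2$ over $\mathcal V$. The last
term does not depend on $y$, so $y$ is also the minimizer in \eqref{eq:schur}. Thus
$v^\top\bm\Omega v=u^\top\mb Ju\ge\norm u^2$, and \eqref{eq:stretch} gives
\begin{equation}\label{eq:round}
 \norm u_*^2\ge4r\norm u^2\qquad\text{for all }u\in\mathcal N_t .
\end{equation}

\emph{Combining the rounds.}
With the stated probability, \eqref{eq:round} holds in all $r+1\le\nu$ rounds. Write
$x=\sum_tu_t$ with $u_t\in\mathcal N_t$. The summands are orthogonal for
$\norm\cdot_*$, so
\[
 \norm x^2\le(r+1)\sum_t\norm{u_t}^2\le\frac{r+1}{4r}\sum_t\norm{u_t}_*^2
 \le\frac12\bigl(\norm x^2+\norm{\mb Ax}^2\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\nu=q+100L$. We may assume $m=101r\nu$, since zero rows can be appended. Draw
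$\mb A\sim\mathsf T(m,n,\nu)$. By Lemma~\ref{lem:student}, each column norm has the
law of $\norm g/\norm h$ for standard Gaussians $g\in\R^m$ and $h\in\R^\nu$. By
\eqref{eq:gauss}, $\norm g\le12\sqrt{r\nu}$ and $\norm h\ge\sqrt\nu/2$ except with
probability $2e^{-0.08\nu}$. Hence $\bar{\mb A}=\mb A/(24\sqrt r)$ is normalized
except with probability $2ne^{-8L}$.

Run the algorithm on $\bar{\mb A}$, enforcing its limits on products and rounds also
when $\bar{\mb A}$ is not normalized. On the event of
Proposition~\ref{prop:kernel}, its signing satisfies
\[
 \norm{\bar{\mb A}\eps}_\infty\ge\frac{\norm{\mb A\eps}}{24\sqrt{rm}}
 \ge\frac{\sqrt n}{24\,r\sqrt{101\nu}}\ge\frac1{250\,r}\sqrt{\frac n\nu}.
\]
The two failure probabilities sum to less than $0.01$. Averaging over $\mb A$ gives
a normalized matrix on which this bound holds with probability at least $0.99$.
\end{proof}

Proposition~\ref{prop:kernel} applies to every real output. The lower bound
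therefore also holds, with a factor $\sqrt2$ lost, for partial colorings in which
only half of the coordinates must be $\pm1$.

\section*{AI Disclosure}

This paper was written by an AI model. Its proofs have not been formally verified.

\begin{thebibliography}{99}
\small
\bibitem{Ade} I.~Aden-Ali. Optimal online discrepancy minimization in linear time.
arXiv:2607.04388, 2026.
\bibitem{AS} E.~Akbas and S.~Sra. Tighter bounds on Koml\'os discrepancy: existence
and algorithmic results. arXiv:2609.27172, 2026.
\bibitem{AC} E.~Anand and P.~Chen. The Koml\'os problem in matrix-multiplication
time. arXiv:2610.20995, 2026.
\bibitem{BCW} A.~Bakshi, K.~Clarkson, and D.~Woodruff. Low-rank approximation with
$1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.
\bibitem{Ban} N.~Bansal. On the Guo--Fang--Lu algorithm for Koml\'os discrepancy.
arXiv:2609.33215, 2026.
\bibitem{BG} N.~Bansal and S.~Garg. Algorithmic discrepancy beyond partial coloring.
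STOC, 2017.
\bibitem{BJ} N.~Bansal and H.~Jiang. Decoupling via affine spectral-independence:
Beck--Fiala and Koml\'os bounds beyond Banaszczyk. STOC, 2026. See also
arXiv:2608.28452.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient
complexity of linear regression. COLT, 2020.
\bibitem{CLM} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation. ITCS, 2015.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and
Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{Dic} J.~Dickey. Matricvariate generalizations of the multivariate $t$
distribution and the inverted multivariate $t$ distribution.
\emph{Ann.\ Math.\ Statist.}~38, 1967.
\bibitem{FTU} Z.~Frangella, J.~Tropp, and M.~Udell. Randomized Nystr\"om
preconditioning. \emph{SIAM J.\ Matrix Anal.\ Appl.}~44, 2023.
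\bibitem{GFL1} S.~Guo, E.~X.~Fang, and J.~Lu. Vector balancing via directional total
variation. arXiv:2609.11189, 2026.
\bibitem{GFL2} S.~Guo, E.~X.~Fang, and J.~Lu. Vector balancing in polynomial time.
arXiv:2609.23540, 2026.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson, and J.~Tropp. Finding structure with
randomness. \emph{SIAM Review}~53, 2011.
\bibitem{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press,
1997.
\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with
near-optimal matvec complexity. Preprint, 2026.
\bibitem{KS} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based
matrix games: linear separability and Nash equilibria. COLT, 2025.
\bibitem{Li} Li. Preprint on deterministic spectral signing, 2026, as described
in \cite{AC}.
\bibitem{SW} D.~Spielman and J.~Woo. A note on preconditioning by low-stretch
spanning trees. Preprint, 2009.
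\bibitem{SWYZ} X.~Sun, D.~Woodruff, G.~Yang, and J.~Zhang. Querying a matrix through
matrix-vector products. ICALP, 2019.
\end{thebibliography}

\appendix

\section{One-step estimates}\label{app:step}

We return to the notation of Sections~\ref{sec:alg} and~\ref{sec:walk}.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
\emph{A single weight.}
Fix a running row and a sign, and omit their indices. The relative change of the
weight is $e^{\xi-\beta\zeta}-1=\xi+\psi$, which defines $\psi$. A short step has
$|\xi|\le\alpha$ and $0\le\zeta\le\alpha^2$, and \eqref{eq:params} gives
$2\beta^2\alpha\le1$. From $0\le e^u-1-u\le u^2$ for $|u|\le1$ we obtain
\[
 -\beta\zeta\le\psi\le-\beta\zeta+2\xi^2+2\beta^2\zeta^2\le2\xi^2-(\beta-1)\zeta .
\]
Therefore $|\psi|\le\beta(\xi^2+\zeta)\le2\beta\alpha^2\le\alpha$, and
$4\kappa\psi^2\le8\kappa\beta^2\alpha^2(\xi^2+\zeta)\le\xi^2+\zeta$. On a short
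step, it follows that
\begin{equation}\label{eq:p}
 |\xi+\psi|\le2\alpha,\qquad
 \xi+\psi+4\xi^2+4\kappa\psi^2\le p:=\xi+7\xi^2-(\beta-2)\zeta .
\end{equation}
Property (b) and $g_j^2\le4z_j$ give $\E\xi^2\le96\,\E\zeta+8\tau^2/T$. Since
$7\cdot96\le\beta-2$,
\begin{equation}\label{eq:mean}
 \E p\le56\tau^2/T .
\end{equation}

\emph{Part (i): known rows.}
We begin with the ground-state comparison of \cite{AC}. A symmetric entrywise
nonnegative matrix $\mb N$ satisfies $\mb N\preceq\diag((\mb Nv)_j/v_j)$, because
$2u_ju_k\le u_j^2v_k/v_j+u_k^2v_j/v_k$. Applying this to $\mb M$, for which
$\mb Mv=\lambda v-\ones$, gives $\diag(1/v_j)\preceq\lambda\mb I-\mb M$. The entries
of $\bm\Gamma\bm\Gamma^\top v=\sum_{i\text{ light}}w_it_iz_i$ are at most
$2Ke^\beta\Theta L^4=\kappa$. Applying it to $\bm\Gamma\bm\Gamma^\top$ therefore
gives
\begin{equation}\label{eq:ground}
 \bm\Gamma\bm\Gamma^\top\preceq\kappa(\lambda\mb I-\mb M),\qquad
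 \mb Q\preceq\kappa\mb I,\qquad
 \sum w_{i\sigma}t_i^2=\norm{\bm\Gamma^\top v}^2\le\kappa F .
\end{equation}
Sums in this part run over light rows and signs.

Weights of stopped rows do not change, and weights of heavy rows cannot increase, by
\eqref{eq:E}. Thus $\mb M^+\preceq\mb M+\mb U$, where
$\mb U=\sum w_{i\sigma}(\xi_{i\sigma}+\psi_{i\sigma})z_iz_i^\top$. On a short step,
\[
 \mb U\preceq2\alpha\bm\Gamma\bm\Gamma^\top\preceq\tfrac12(\lambda\mb I-\mb M).
\]
Hence $\mb M^+\prec\lambda\mb I$ and
$\mb R'=(\lambda\mb I-\mb M-\mb U)^{-1}\preceq2\mb R$. The identity
$\mb R'=\mb R+\mb R\mb U\mb R+\mb R\mb U\mb R'\mb U\mb R$ yields
\[
 F^+\le F+v^\top\mb Uv+2(\mb Uv)^\top\mb R(\mb Uv).
\]
Write $\mb Uv=\bm\Gamma(f+f')$ with $f=(\sqrt{w_{i\sigma}}\,t_i\xi_{i\sigma})$ and
$f'=(\sqrt{w_{i\sigma}}\,t_i\psi_{i\sigma})$. Since $f\in N$, the last term is at
most $4f^\top\mb Qf+4f'^\top\mb Qf'\le4\norm f^2+4\kappa\norm{f'}^2$. By
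\eqref{eq:p}, a short step therefore satisfies
\[
 F^+\le F+\sum w_{i\sigma}t_i^2\,p_{i\sigma}.
\]
We have $\E p_{i\sigma}^2=O(1)$, so Cauchy--Schwarz and \eqref{eq:mean} give
$\E[p_{i\sigma};\text{short}]\le56\tau^2/T+O(n^{-5})\le1/(\kappa T)$. The last bound
in \eqref{eq:ground} now proves (i).

\emph{Part (ii): hidden rows.}
Fix $j\in V$, and put $c_{i\sigma}=w_{i\sigma}z_{ij}$ for hidden running rows. On a
short step, \eqref{eq:p} gives $W_j^+-W_j\le Z:=\sum c_{i\sigma}p_{i\sigma}$. Hidden
rows have $\norm{z_i}_\infty\le\eta^2L^4$. Thus $\norm c_1\le W_j\le1$ and
$\norm c_\infty\le Ke^\beta\eta^2L^4$, so $\norm c=O(\eta L^2)$. Similarly, the
vector $c'=\sum c_{i\sigma}z_i$ has $\norm{c'}_1\le1$ and
$\norm{c'}_\infty\le\eta^2L^4$, so $\norm{c'}\le\eta L^2$. In these terms,
\[
 Z=\sum c_{i\sigma}\xi_{i\sigma}+7\sum c_{i\sigma}\xi_{i\sigma}^2
   -(\beta-2)\sum_{k\in V}c'_k\Delta_k^2 .
\]
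Let $\mb Z$ have the hidden running $z_i^\top$ as rows. Its row sums are at most one
and its column sums are at most $L^4$, so $\norm{\mb Z}\le L^2$. We have
\[
 \xi_{i\sigma}=\sigma\tau(\mb B'h)_i/\rho_{\ell_i}-2\beta\bigl(\mb Z(x\circ\Delta)\bigr)_i .
\]
By (a), (c), and $\rho_{\ell_i}\ge L^{-2}$, the covariance of the vector
$(\xi_{i\sigma})$ is at most $4(K+4\beta^2)L^4\tau^2\,\mb I\preceq\mb I$. The
covariance of $\Delta$ is also at most $\mb I$. For a centered Gaussian vector $u$
with covariance at most $\mb I$, the sums $\sum c_ku_k$ and $\sum c_ku_k^2$ have
variance at most $\norm c^2$ and $2\norm c^2$. So $Z$ is a Gaussian polynomial of
degree at most two with standard deviation $O(\eta L^2)$. By \eqref{eq:mean} and the
tail bound for such polynomials, with high probability and simultaneously for all
$j$,
\[
 Z\le56\tau^2/T+O(\eta L^3)\le1/(2T),
\]
provided that $c_\eta$ is small enough.

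\emph{Part (iii): progress.}
Put $u_j=\tau h_j$. The step multiplies $1-x_j$ by $1-u_j(1+x_j)$, and it multiplies
$1+x_j$ by $1+u_j(1-x_j)$. On a short step both factors lie in $[3/4,5/4]$. Hence $x$
stays in the open cube and $1-x_j^2$ shrinks by a factor of at most two. The terms of
$\Phi$ belonging to coordinates that become inactive are thus nonnegative, and
dropping them can only lower $\Phi$. Using $\ln(1+t)\le t-t^2/4$ for $|t|\le1/4$, we
get
\[
 \Phi^+\le\Phi-2\tau\sum_{j\in V}x_jh_j-\tfrac12\tau^2\norm h^2 .
\]
The linear term has mean zero on the symmetric event that the step is short. By (a)
and Cauchy--Schwarz, $\E[\norm h^2;\text{short}]\ge s/20$. Therefore
$\E[\Phi^+;\text{short}]\le\Phi-\tau^2s/40\le(1-\tau^2/(40L))\Phi$.
\end{proof}

\end{document}
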